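# Normal Tail Bounds in Strength and Correlation for Diffuse Random Forests with Gaussian Copula or Ising Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman bounded the generalization error of a random forest by $\bar\rho(1-s^2)/s^2$, where $s$ is the strength of the trees and $\bar\rho$ is their correlation. We show that, under two conditions, the error is a normal tail in quantities of the same kind. The forest must be diffuse: its trees split on single inputs, and no input lies on the path of a given point in more than a small fraction of them. Within each class, the inputs must follow a Gaussian copula with bounded condition number (this includes all independent inputs) or a high temperature Ising model. The upper bound is exponential and has the sharp normal constant, with a correction that measures how diffuse the forest is. When the correction is small there is a matching lower bound. The results apply to depth-limited forests grown by random selection from many inputs, for every training set and every splitting criterion.

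**Keywords:** classification, ensemble, margin, moderate deviations

## 1. Diffuse random forests

### 1.1. Introduction

The usual explanation for the accuracy of a random forest is that its trees are reasonably strong and only weakly correlated. Building on Amit and Geman (1997), Breiman (2001, Theorem 2.3) made this precise. If $s>0$, the generalization error satisfies

$$PE^*\le \bar\rho(1-s^2)/s^2. \tag{1}$$

The bound can be very loose. On his simulated data with 1,000 weak inputs, one run had $\bar\rho/s^2=.83$ and a test error of 2.8%.

Inequality (1) is Chebyshev's inequality for the margin. If the margin has variance $\sigma^2$, the one-sided version gives the C-bound $\sigma^2/(\sigma^2+s^2)$ (Lacasse et al., 2007; Laviolette et al., 2017). In general no more can be deduced from two moments (Germain et al., 2015). Masegosa et al. (2020) and Wu et al. (2021) give forms that are easier to estimate. Theisen et al. (2023) gain constant factors under a condition on the distribution of the margin.

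Another approach is to assume that the inputs are independent. If each input appears in at most a fraction $\delta$ of the trees, the inequality of Gavinsky et al. (2015) gives $\exp(-s^2/2\delta)$. Here the correlation plays no part.

The closest earlier result is Maurer's (2019) Bernstein inequality for functions of independent variables. It uses the true variance, with corrections given by Hilbert–Schmidt norms of second differences. These are small compared with $\sigma$ only for nearly additive functions. Work on U-statistics of growing order also proceeds through an additive approximation (Minsker, 2022; Ritzwoller & Syrgkanis, 2024). Normal approximations have served as a working assumption in studies of classification error (Friedman, 1997; Zhu, 2013).

This paper proves a normal tail law, from above and below, for a class of forests whose margins need not be nearly additive. The inputs may be dependent, in either of the two ways described in Section 2.1.

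The training set is fixed throughout. A forest is a family of tree classifiers $h(\mathbf x,\Theta)$ with random $\Theta$. There are $M$ inputs, and each split compares one input with a threshold.

**Definition 1.1.** Let $D\ge1$ be an integer and $0<\delta\le1$. A random forest is *$(D,\delta)$-diffuse* if, for every input vector $\mathbf x$,

i. each input has $\Theta$-probability at most $\delta$ of being tested in the first $D$ splits on the path of $\mathbf x$;

ii. the path of $\mathbf x$ has $\Theta$-probability at most $\delta$ of containing more than $D$ splits.

The number $\delta$ is a worst case version of the revealment of Schramm and Steif (2010). Nothing is assumed about how the trees were grown.

### 1.2. Outline of paper

Section 2 describes the input models and states the bounds. Section 3 shows that the second differences of the margin have small operator norm. Section 4 represents the margin as a Brownian motion stopped at a nearly constant time and derives the bounds. The calculations specific to the two input models are in the appendices.

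Section 5 treats forests using random input selection. Section 6 gives examples that separate the new bound from earlier ones and show that its correction term is needed. Section 7 has concluding remarks.

The letters $C$ and $c$ denote positive absolute constants, which may change from line to line. The standard normal distribution function is $\Phi$.

## 2. Characterizing the error of diffuse forests

### 2.1. Two models for the inputs

Fix a $(D,\delta)$-diffuse forest. Let $L\ge1$ bound the expected number of splits in the first $D$ levels of a tree. One can always take $L=2^D$. Assume that, given each class $Y=y$, the inputs follow one of two models. The parameters of the model may depend on $y$.

**Model G.** $X_i=\phi_i(Z_i)$, where the $\phi_i$ are nondecreasing and $Z$ is Gaussian with covariance $I\preceq\Sigma\preceq\kappa I$. Put

$$\eta=D\delta\Big(\kappa+\sqrt{\log(3L/\delta)}\Big).$$

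With $\kappa=1$ this covers all independent real inputs, discrete or continuous. It also covers Gaussian inputs whose covariance has condition number at most $\kappa$, and their discretizations.

**Model I.** $\mathbf X\in\{-1,1\}^M$ has probabilities proportional to $\exp(\sum_{i<j}J_{ij}x_ix_j+\sum_i\lambda_ix_i)$. The field $\lambda$ is arbitrary. The matrix $J$ is symmetric with zero diagonal, and $\max_i\sum_j|J_{ij}|\le\alpha<1$. Put

$$\eta=D\delta\,(1-\alpha)^{-5/2}\sqrt{\log(5M)}.$$

If the classes give different values of $\eta$, use the largest.

### 2.2. Strength and correlation

Following the suggestion around equation (9) of Breiman (2001), the true class is compared with one rival at a time. We also condition on the true class.

**Definition 2.1.** For classes $j\ne y$, the raw margin and the margin are

$$rmg_{yj}(\Theta,\mathbf x)=I(h(\mathbf x,\Theta)=y)-I(h(\mathbf x,\Theta)=j),\qquad mr_{yj}(\mathbf x)=E_\Theta\, rmg_{yj}(\Theta,\mathbf x).$$

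Given $Y=y$, the mean of $mr_{yj}(\mathbf X)$ is the strength $s_{yj}$, and its variance is $\sigma_{yj}^2$.

Let $sd_{yj}(\Theta)$ be the standard deviation of the raw margin given $Y=y$. Let $\bar\rho_{yj}$ be the mean correlation between the raw margins of two independent trees, weighted by their standard deviations as in Breiman (2001). His variance identity reads

$$\sigma_{yj}^2=\bar\rho_{yj}\,(E_\Theta\, sd_{yj}(\Theta))^2\le\bar\rho_{yj}(1-s_{yj}^2). \tag{2}$$

Write $\pi_y=P(Y=y)$ and $p_{yj}=P(mr_{yj}(\mathbf X)<0\mid Y=y)$. The error $PE^*$ is the probability that some rival outvotes the true class. Hence

$$\sum_y\pi_y\max_{j\ne y}p_{yj}\le PE^*\le\sum_y\pi_y\sum_{j\ne y}p_{yj}, \tag{3}$$

with equality for two classes. It is therefore enough to evaluate $p_{yj}$.

**Theorem 2.2.** *Let the forest be $(D,\delta)$-diffuse, and let the inputs given $Y=y$ follow Model G or Model I. Fix $j\ne y$, drop the subscripts, and suppose $s>0$.*

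*(a) The error probability satisfies*

$$p\le7\exp\Big(-\frac{s^2}{2\sigma^2+C\eta s}\Big)\le7\exp\Big(-\frac{s^2}{2\bar\rho(1-s^2)+C\eta s}\Big). \tag{4}$$

*(b) Suppose $\sigma>0$, and put $z=s/\sigma$ and $\gamma=(1+z)^3\eta/\sigma$. If $(1+z)\eta/\sigma\le c$, then*

$$\Big|\log\frac{p}{\Phi(-z)}\Big|\le C(\gamma+\gamma^{1/3}). \tag{5}$$

*Both statements also hold if ties are counted as errors.*

**Proof:** see Section 4. □

By (5), $p/\Phi(-z)\to1$ when $\gamma\to0$. In the wider range where $z\to\infty$ and $z\eta/\sigma\to0$, we have $\gamma=o(z^2)$, so that

$$\log p\sim-s^2/2\sigma^2.$$

Thus the first exponent in (4) is asymptotically exact for every forest in this range.

For two classes there is a bound in the very quantities that appear in (1). There is also a formula for the error that needs no condition on the correlation. Write $s_y,\sigma_y$ for the quantities of class $y$.

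**Corollary 2.3.** *Suppose there are two classes, the forest is $(D,\delta)$-diffuse, and each class follows Model G or Model I.*

*(a) Let $s>0$ and $\bar\rho$ be Breiman's overall strength and correlation. Let $b^*=\bar\rho(1-s^2)/s^2$ be his bound, and let $\pi=\min_y\pi_y>0$. Then*

$$PE^*\le12\exp\Big(-\frac1{2b^*/\pi+C\eta/s}\Big).$$

*(b) Along any sequence of such problems with $s_y>0$ and $\eta/\min_y s_y\to0$,*

$$PE^*-\sum_y\pi_y\Phi(-s_y/\sigma_y)\to0.$$

*A term with $\sigma_y=0$ is read as zero.*

**Proof:** see Section 4. □

## 3. Second differences of the margin

Fix $y$ and $j$. Let $r(\Theta,x)$ be the raw margin if the path of $x$ has at most $D$ splits, and zero otherwise. Put $f(x)=E_\Theta r(\Theta,x)$. By Definition 1.1,

$$|f-mr|\le\delta. \tag{6}$$

From here on, $i,j,k$ index inputs.

Let $Q(x)$ be the set of inputs that the tree tests in its first $D$ splits at $x$. Any point that agrees with $x$ on $Q(x)$ has the same $Q$ and the same $r$ as $x$.

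Given $x$ and $x'$, let $x^S$ be $x$ with its coordinates in $S$ replaced by those of $x'$. Define

$$\Delta_if=f(x)-f(x^i),\qquad H_{ij}=f(x)-f(x^i)-f(x^j)+f(x^{ij})\quad(i\ne j),\qquad H_{ii}=0.$$

**Lemma 3.1.** *For all $x,x'$ and $j$, we have $|\Delta_jf|\le2\delta$ and $\sum_i|H_{ij}|\le15D\delta$. Hence the symmetric matrices $(H_{ij})$ and $(|H_{ij}|)$ have operator norm at most $15D\delta$.*

**Proof:** The first claim holds because $r(x)=r(x^j)$ unless $j\in Q(x)$. For the second, let $r_{ij}$ be the second difference for a single tree, and consider two cases.

Suppose $j\in Q(x)$. Then

$$|r_{ij}|\le2I(i\in Q(x))+2I(i\in Q(x^j)).$$

These trees contribute at most $4D\delta$ to the sum.

Suppose $j\notin Q(x)$. Then $r_{ij}=r(x^{ij})-r(x^i)$, which vanishes unless $j\in Q(x^i)$. Call $i$ a *switch* if $j\notin Q(x)$ and $j\in Q(x^i)$. Every switch belongs to $Q(x)$.

To count switches, let $S$ contain each index independently with probability $1/(2D)$. For a switch $i$, the event

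$$S\cap(Q(x)\cup Q(x^i))=\{i\}$$

has probability at least $\frac1{2D}(1-\frac1{2D})^{2D-1}\ge\frac1{2eD}$. On this event $x^S$ agrees with $x^i$ on $Q(x^i)$, so $j\in Q(x^S)$. The events for different switches are disjoint, since each requires $S\cap Q(x)=\{i\}$.

For every fixed $S$ we have $P_\Theta(j\in Q(x^S))\le\delta$. So the expected number of switches is at most $2eD\delta$. Each contributes at most 2, and $4+4e<15$. □

## 4. The margin as a stopped Brownian motion

### 4.1. Revealing the inputs gradually

All probabilities are now conditional on $Y=y$. The plan is to reveal $\mathbf X$ continuously in time. This is the stochastic localization of Eldan (2013), which Eldan, Mikulincer and Zhai (2020) used to prove central limit theorems.

That a small Hessian in operator norm leads to normality is an idea of Chatterjee (2009). Related concentration bounds are in Adamczak and Wolff (2015) and Götze, Sambale and Sinulis (2019). Here we need to keep the exact variance, since that is where the correlation enters.

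For a filtration $(\mathcal F_t)_{0\le t\le T}$ with $\mathcal F_0$ trivial, put

$$m_t=E(f(\mathbf X)\mid\mathcal F_t),\qquad v_t=\operatorname{var}(f(\mathbf X)\mid\mathcal F_t),\qquad A_t=\langle m\rangle_t+v_t,$$

where brackets denote quadratic variation. Thus $A_t$ is the variance already spent plus the variance that remains. It is a martingale, because

$$A_t=E(f(\mathbf X)^2\mid\mathcal F_t)-(m_t^2-\langle m\rangle_t).$$

**Lemma 4.1.** *In either model there are such a filtration, with $m_t$ and $v_t$ continuous, and a number $\eta_0\le C\eta$ with the following properties.*

i. *$d\langle A\rangle_t\le w(t)\,v_t\,dt$ for a nonrandom function $w$ with $\int_0^Tw\le\eta_0^2$.*

ii. *$E\exp(|f(\mathbf X)-m_T|/\eta_0)\le2$ and $E\exp(v_T/\eta_0^2)\le2$.*

**Proof:** see Appendices I and II. □

We use two standard facts about a continuous martingale $N$ with $N_0=0$ (Revuz & Yor, 1999, Chapters IV and V). First, $N_t=W_{\langle N\rangle_t}$ for a standard Brownian motion $W$, possibly on an enlarged space. Second, if $\langle N\rangle_T\le q$, then $P(\max_{t\le T}N_t\ge a)\le e^{-a^2/2q}$ for $a>0$.

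**Lemma 4.2.** *Under the assumptions of Theorem 2.2, with $s$ of either sign, one can write*

$$mr(\mathbf X)=s+W_V+R,$$

*where $W$ is a standard Brownian motion and $V\ge0$. For every $u\ge1$, outside an event of probability at most $6e^{-u}$,*

$$|V-\sigma^2|\le C(\sigma\eta\sqrt u+\eta^2u),\qquad|R|\le C\eta u. \tag{7}$$

**Proof:** Let $\sigma_0^2=A_0=\operatorname{var}f(\mathbf X)$ and $a=\sigma_0\eta_0\sqrt{2u}+2\eta_0^2u$. Stop $A$ when $|A_t-\sigma_0^2|$ first reaches $a$.

Since $v_t\le A_t$, the stopped martingale has quadratic variation at most $\eta_0^2(\sigma_0^2+a)$. Also $a^2\ge2u\eta_0^2(\sigma_0^2+a)$. Hence

$$P(|A_T-\sigma_0^2|\ge a)\le2e^{-u}.$$

By Lemma 4.1(ii), each of the events $v_T>\eta_0^2u$ and $|f(\mathbf X)-m_T|>\eta_0u$ has probability at most $2e^{-u}$.

Take $V=\langle m\rangle_T=A_T-v_T$, so that $m_T=m_0+W_V$. Then

$$R=(mr-f)+(f-m_T)+(m_0-s).$$

By (6), each of $|mr-f|$, $|m_0-s|$ and $|\sigma_0-\sigma|$ is at most $\delta\le\eta$. This gives (7). □

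### 4.2. The upper bound

**Proof of Theorem 2.2(a):** Let $u\ge1$. When (7) holds, $V\le t_1=(\sigma+C\eta\sqrt u)^2$. The probability that $W$ reaches $-\sqrt{2ut_1}$ by time $t_1$ is at most $e^{-u}$. Therefore

$$P\big(mr\le s-\sigma\sqrt{2u}-C_0\eta u\big)\le7e^{-u} \tag{8}$$

for an absolute constant $C_0$. For $0<u<1$, (8) is trivial.

Choose $u$ so that $s=\sigma\sqrt{2u}+C_0\eta u$. Squaring gives $s^2\le u(2\sigma^2+2C_0\eta s)$. Together with (2), this proves (4). □

### 4.3. The two-sided estimate

**Proof of Theorem 2.2(b):** Divide the representation in Lemma 4.2 by $\sigma$ and rescale $W$, $V$ and $R$, so that $mr/\sigma=z+W_V+R$. Put

$$\epsilon=\eta/\sigma,\qquad z_1=1+z,\qquad \ell=\max(z_1,\epsilon^{-1/3}),\qquad\theta=z_1\epsilon\ell^2=\max(\gamma,\gamma^{1/3}).$$

The hypothesis is $\epsilon z_1\le c$, and we may assume $c\le1$. It follows that

$$\epsilon\ell\le c^{2/3},\qquad\sqrt{\epsilon\ell}\le\epsilon\ell^2\le z_1,\qquad1/\ell\le\theta\le c\ell^2. \tag{9}$$

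Apply (7) with $u=6\ell^2$. Outside the exceptional event,

$$|V-1|\le d:=C_1\epsilon\ell,\qquad |R|\le C_1\epsilon\ell^2.$$

Take $c$ small enough that $d\le1/2$. Then, outside the exceptional event, $mr/\sigma$ differs from $z+W_{1-d}$ by at most

$$\zeta=C_1\epsilon\ell^2+\max_{1-d\le t\le1+d}|W_t-W_{1-d}|.$$

The variable $\zeta$ is independent of $W_{1-d}$. Since $1\le(1-d)^{-1/2}\le1+d$, we obtain

$$E\Phi(-z-zd-2\zeta)-6e^{-u}\le P(mr<0)\le P(mr\le0)\le E\Phi(-z+2\zeta)+6e^{-u}. \tag{10}$$

The normal hazard rate is increasing, and at $x\ge0$ it is at most $1+x$. So for $t\ge0$,

$$\Phi(-z+t)\le\Phi(-z)e^{z_1t},\qquad\Phi(-z-t)\ge\Phi(-z)e^{-z_1t-t^2/2}. \tag{11}$$

The maximum in $\zeta$ has sub-Gaussian tails at scale $\sqrt d$. Using (9),

$$Ee^{2z_1\zeta}\le\exp\{C(z_1\epsilon\ell^2+z_1\sqrt d+z_1^2d)\}\le e^{C\theta}.$$

Also $t=zd+2\zeta$ has $L^2$ norm at most $C\epsilon\ell^2$, so $z_1Et+Et^2/2\le C\theta$. By (11) and Jensen's inequality, both expectations in (10) lie between $\Phi(-z)e^{-C_2\theta}$ and $\Phi(-z)e^{C_2\theta}$. Neither $C_1$ nor $C_2$ depends on $c$.

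It remains to absorb the term $6e^{-u}$. Take $c\le1/C_2$. By (9), both $e^{-C_2\theta}$ and $\min(1,\theta)$ are at least $e^{-\ell^2}$. The second inequality in (11), used at the origin, gives $\Phi(-z)\ge\frac12e^{-\ell^2/2}$. Since $\ell\ge1$,

$$6e^{-6\ell^2}\le\tfrac14e^{-5\ell^2/2}\le\tfrac12\min(1,\theta)\,\Phi(-z)e^{-C_2\theta}.$$

Both probabilities in (10) are therefore within a factor $e^{(C_2+1)\theta}$ of $\Phi(-z)$. □

### 4.4. Two classes

**Proof of Corollary 2.3:** (a) The overall variance of the margin is $\sum_y\pi_y(\sigma_y^2+(s_y-s)^2)$. By Breiman's identity it is at most $b^*s^2$. So the Cauchy–Schwarz inequality gives

$$|s_y-s|+\sigma_y\sqrt{2u}\le s\sqrt{b^*(2u+1)/\pi}.$$

Let $u'$ solve $s=s\sqrt{2b^*u'/\pi}+C_0\eta u'$. As in Section 4.2,

$$u'\ge(2b^*/\pi+2C_0\eta/s)^{-1}.$$

If $u'\le1/2$, the claim is trivial. Otherwise apply (8) in each class with $u=u'-1/2$. The threshold in (8) is then nonnegative, and $7e^{1/2}<12$.

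(b) Fix a class. It is enough to consider subsequences on which $z=s_y/\sigma_y$ has a limit in $[0,\infty]$. If the limit is finite, then $\eta/\sigma_y=z\eta/s_y\to0$ and (5) applies. If it is infinite, then $\Phi(-z)\to0$, and the class error tends to zero by (4). □

## 5. Forests using random input selection

In Breiman's Forest-RI, a fresh group of $F$ inputs is drawn uniformly at each node, and any split at the node uses a member of that group. Fix $\mathbf x$ and follow its path. Whatever has happened at the earlier nodes, a given input enters the next group with probability $F/M$. Summing over the first $D$ nodes verifies Definition 1.1(i). A tree grown on $n$ examples has fewer than $n$ splits, so we may take $L=n$. This proves:

**Theorem 5.1.** *Let $FD\le M$. Suppose that a Forest-RI has depth at most $D$, or more generally that at each $\mathbf x$ at most a fraction $FD/M$ of its paths are longer than $D$. Then it is $(D,FD/M)$-diffuse, for every training set, resampling scheme and splitting criterion. Under Model G, Theorem 2.2 and Corollary 2.3 hold with*

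$$\eta\le\frac{FD^2}{M}\Big(\kappa+\sqrt{\log(3nM)}\Big).$$

For instance, let $\kappa$ be bounded and $n$ be polynomial in $M$, and let $F$ and $D$ be of order $\log M$. Then $\eta=O(M^{-1}\log^{7/2}M)$. For two classes, as soon as the class strengths are of larger order than this, the error is $\sum_y\pi_y\Phi(-s_y/\sigma_y)+o(1)$.

Fully grown trees can satisfy the condition on path lengths. Take $F=1$ and binary inputs, and suppose that any two distinct training vectors differ in at least a fraction $a$ of their coordinates. A path with more than $D$ splits requires two such vectors to agree on $D$ independently drawn inputs. This has probability at most $n^2e^{-aD}$. So $D=\lceil a^{-1}\log(n^2M)\rceil$ suffices, provided it is at most $M$.

## 6. Examples with many inputs

Let $Y=\pm1$ with equal probabilities, and let $e_1,\dots,e_M$ be fair signs, independent of each other and of $Y$. Take $M$ even, and put $X_i=Y(3+e_i)/2$. Two threshold tests on $X_i$ reveal $Y$ and $e_i$. A tree can therefore be given any raw margin that is a function of the signs it reads.

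For $a\ge0$ and $0<b<1/2-a$, choose a tree as follows.

- With probability $1/2$, draw $i$ and $j$ independently and uniformly, and use the raw margin $-e_ie_j$.
- With probability $a$, draw $k\le M/2$ uniformly and use $e_{2k-1}e_{2k}$.
- Otherwise, read $Y$ from a random input and use a random sign with mean $b/(1/2-a)$.

The forest is $(4,2/M)$-diffuse, and Model G holds with $\eta=O(M^{-1}\sqrt{\log M})$. With $\bar e$ the mean of the signs, the margin in both classes is

$$mr=b+\frac{2a}M\sum_ke_{2k-1}e_{2k}-\frac{\bar e^{\,2}}2.$$

Here $s=b-1/(2M)$ and $|\sigma-a\sqrt{2/M}|\le1/M$. The centered margin has no additive component.

### 6.1. Comparison with earlier bounds

Take $a=M^{-1/10}$ and $b=M^{-1/2}$. Then $z^2\sim M^{1/5}/2$ and $\gamma\to0$. Maurer's interaction terms are at least of order $a/\sqrt M$, which is the order of $\sigma$. The resulting bounds are in Table 1.

*Table 1.* Bounds on the error as $M\to\infty$.

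| Method | Result |
|---|---|
| $\exp(-s^2/2\delta)$ | tends to $e^{-1/4}$ |
| Inequality (1), C-bound | order $M^{-1/5}$ |
| Maurer (2019) | no smaller than $\exp(-CM^{1/10})$ |
| Theorem 2.2 | $PE^*\sim\Phi(-z)=\exp(-(\frac14+o(1))M^{1/5})$ |

### 6.2. The correction term is needed

Take $a=0$ and fix $b$. Then $s^2/\sigma^2$ is of order $M^2$. But the binomial large deviation rate at $t$ is at most $t^2$, so

$$PE^*=P(|\bar e|>\sqrt{2b})\ge\exp(-(2b+o(1))M).$$

The exponent is at most of order $s/\delta$. So $\eta$ in (4) cannot be replaced by any quantity of smaller order than $\delta$.

Some restriction on the inputs is also needed. Suppose all $M$ inputs are copies of one variable. Any depth-$D$ forest on that variable becomes $(D,1/M)$-diffuse if each tree reads a random copy, and its margin does not change.

## 7. Remarks and conclusions

Breiman proposed the ratio of correlation to squared strength as a guide to accuracy. For diffuse forests under Models G and I, with $\eta$ small, the ratio $\sigma^2/s^2$ given by (2) determines each pairwise error through the normal tail.

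Unlike (1), the result is not distribution-free. It does not cover splits on linear combinations of inputs. With more than two classes it uses pairwise strengths and correlations, and (3) leaves a factor of at most the number of rival classes. The constants have not been optimized, and no claim is made that the bounds are numerically small at the sizes of Breiman's experiments. Whether the depth and logarithmic factors in $\eta$ can be removed is left open.

## Appendix I: Gaussian copula inputs

**Proof of Lemma 4.1 for Model G:** Regard $f$ as a function of $Z$. Each split now asks whether one coordinate lies in a half-line, or is trivial. Lemma 3.1 still holds, and it continues to hold after the coordinates are rescaled. Put $\beta=19D\delta$.

*Step 1: identity covariance.* Let $G,G'$ be independent standard normal vectors. Define $m(z)=Ef(z+G)$ and $v(z)=\operatorname{var}f(z+G)$. These are smooth because $f$ is bounded. We claim that

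$$\|\nabla^2m\|_{op}\le\beta,\qquad|\nabla v|\le\beta\sqrt v. \tag{A1}$$

Use the notation of Section 3 with $x=z+G$ and $x'=z+G'$. Let $a$ be a unit vector. For $i\ne j$,

$$\partial_i\partial_jm=E[G_iG_jf(x)]=E[G_iG_jH_{ij}],\qquad|\partial_i^2m|=|E[(G_i^2-1)\Delta_if]|\le3\delta.$$

Hence

$$|a^T\nabla^2m\,a|\le15D\delta\,E\sum_ia_i^2G_i^2+3\delta\le\beta.$$

For the second claim, put $\bar f=f-m(z)$. Exchanging $G_i$ and $G_i'$ gives

$$\partial_iv=E[G_i\bar f(x)^2]=\tfrac12E\big[(G_i-G_i')(\bar f(x)^2-\bar f(x^i)^2)\big]=E\big[(G_i-G_i')\,\Delta_if\,\bar f(x)\big].$$

Thus $a\cdot\nabla v=\operatorname{cov}(f(x),g(x))$, where

$$g=\sum_ia_ig_i,\qquad g_i(x)=E[(G_i-G_i')\Delta_if\mid x].$$

For a function of independent coordinates, the Efron–Stein inequality states that $\operatorname{var}g\le\frac12\sum_jE(g(x)-g(x^j))^2$ (Steele, 1986). Here

$$g(x)-g(x^j)=a_j\big(g_j(x)-g_j(x^j)\big)+E\Big[\sum_iH_{ij}a_i(G_i-G_i')\,\Big|\,x,x_j'\Big].$$

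Consider the two terms as vectors indexed by $j$. The first has root mean square length at most $4\sqrt2\,\delta$, since $\|g_j\|_2\le2\sqrt2\,\delta$. By Jensen's inequality and Lemma 3.1, the second has root mean square length at most $15\sqrt2\,D\delta$. So $\operatorname{var}g\le\beta^2$, and the Cauchy–Schwarz inequality completes the proof of (A1).

*Step 2: general covariance.* Let $I\preceq\Gamma\preceq\kappa I$, and let $v_\Gamma(z)$ be the variance of $f$ under $N(z,\Gamma)$. With $U\sim N(z,\Gamma-I)$,

$$v_\Gamma(z)=Ev(U)+\operatorname{var}m(U),$$

$$a\cdot\nabla v_\Gamma=E[a\cdot\nabla v(U)]+2\operatorname{cov}(m(U),a\cdot\nabla m(U)).$$

The Gaussian Poincaré inequality, $\operatorname{var}\varphi(U)\le(\kappa-1)E|\nabla\varphi(U)|^2$, and (A1) give $\operatorname{var}(a\cdot\nabla m(U))\le(\kappa-1)\beta^2$. Therefore

$$|\nabla v_\Gamma|\le\beta\sqrt{Ev(U)}+2\beta\sqrt{(\kappa-1)\operatorname{var}m(U)}\le2\beta\sqrt{\kappa\,v_\Gamma}. \tag{A2}$$

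*Step 3: the filtration.* Let $B$ be a standard Brownian motion in $\mathbb R^M$, with filtration $\mathcal F_t$. Start at $Z_0=EZ$ and put

$$dZ_t=(\Sigma-I)^{1/2}dB_t\quad(0\le t\le1),\qquad dZ_t=dB_t\quad(1<t\le2).$$

Then $Z_2$ has the law of $Z$, and we identify the two. Set $\varepsilon=\delta/(3L)$ and $T=2-\varepsilon^2$.

Given $\mathcal F_t$, the vector $Z_2$ is normal with mean $Z_t$. Its covariance is $I+(1-t)(\Sigma-I)$ for $t\le1$, and $(2-t)I$ afterwards. By Itô's formula, $dA_t$ is the inner product of $dZ_t$ with the gradient of the conditional variance with respect to the mean.

Use (A2) on $[0,1]$. On $(1,T]$, apply (A1) to the function $z\mapsto f(\sqrt{2-t}\,z)$. This gives property (i) with $w=4\kappa^2\beta^2$ on $[0,1]$ and $w=\beta^2/(2-t)$ on $(1,T]$. Indeed,

$$\int_0^Tw=\beta^2\big(4\kappa^2+2\log(3L/\delta)\big)\le C\eta^2.$$

*Step 4: what remains at time $T$.* Let $\nu_i(E)$ be the expected number of cut points on coordinate $i$ that lie in the set $E$, counting the first $D$ levels of a tree. Then $\sum_i\nu_i(\mathbb R)\le L$.

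Let $Z'=Z_T+\varepsilon G'$, with $G'$ independent of $B$. Given $\mathcal F_T$, this is an independent copy of $Z_2$. Let $E_i$ be the closed interval between $Z_{2,i}$ and $Z_i'$, and put

$$n_i=\min(1,\nu_i(E_i)/\delta),\qquad N=\sum_in_i.$$

Changing coordinate $i$ from $Z_{2,i}$ to $Z_i'$ changes $f$ by at most $2\delta n_i$, whatever the other coordinates are. Changing the coordinates one at a time gives the first inequality below, and the Efron–Stein inequality gives the second:

$$|f(Z_2)-m_T|\le2\delta\,E(N\mid\mathcal F_2),\qquad v_T\le2\delta^2E(N\mid\mathcal F_T). \tag{A3}$$

Given $\mathcal F_1$, the $n_i$ are independent and $Z_{T,i}$ has density at most $1/2$. The interval $E_i-Z_{T,i}$ is independent of $\mathcal F_T$ and has mean length at most $2\varepsilon$. So a fixed point lies in $E_i$ with conditional probability at most $\varepsilon$. It follows that

$$E(N\mid\mathcal F_1)\le L\varepsilon/\delta=1/3.$$

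Since $0\le n_i\le1$, we get $Ee^N\le e^{(e-1)/3}<2$. Property (ii) follows from (A3) and Jensen's inequality. □

## Appendix II: Ising inputs

**Proof of Lemma 4.1 for Model I:** The argument uses Dobrushin contraction and the Poisson equation for single-site updates. For these tools see Chatterjee (2005) and Wu (2006).

Write $\partial_i\varphi$ for half the difference between the values of $\varphi$ at $x_i=1$ and at $x_i=-1$. Let $K_{ij}=|J_{ij}|$, so that $\|K\|_{op}\le\alpha$. The conditional mean of $X_k$ given the other inputs is

$$\mu_k=\tanh\Big(\lambda_k+\sum_lJ_{kl}x_l\Big).$$

It satisfies $|\partial_i\mu_k|\le K_{ki}$ and $|\partial_i\partial_j\mu_k|\le K_{ki}K_{kj}$.

*Step 1: contraction.* Let $E_k$ be conditional expectation given all inputs but the $k$th, and let $\mathsf P=M^{-1}\sum_kE_k$. The function $E_k\varphi$ does not depend on $x_k$. It averages the two values of $\varphi$ with weights $(1\pm\mu_k)/2$.

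The product rule is $\partial_i(\varphi\chi)=\tilde\varphi\,\partial_i\chi+\tilde\chi\,\partial_i\varphi$, where a tilde denotes the plain average over $x_i$. For distinct $i,j,k$ it gives, in the supremum norm,

$$\|\partial_iE_k\varphi\|\le\|\partial_i\varphi\|+K_{ki}\|\partial_k\varphi\|,$$

$$\|\partial_i\partial_jE_k\varphi\|\le\|\partial_i\partial_j\varphi\|+K_{ki}\|\partial_k\partial_j\varphi\|+K_{kj}\|\partial_k\partial_i\varphi\|+K_{ki}K_{kj}\|\partial_k\varphi\|.$$

Define vectors by $\mathbf p_i(\varphi)=\|\partial_i\varphi\|$ and $\mathbf q_i(\varphi)=\sum_{j\ne i}\|\partial_i\partial_j\varphi\|$. Average the two inequalities over $k$, sum the second over $j$, and take Euclidean lengths. This gives

$$|\mathbf p(\mathsf P\varphi)|\le\Big(1-\frac{1-\alpha}M\Big)|\mathbf p(\varphi)|,\qquad|\mathbf q(\mathsf P\varphi)|\le\Big(1-\frac{2(1-\alpha)}M\Big)|\mathbf q(\varphi)|+\frac{|\mathbf p(\varphi)|}M. \tag{A4}$$

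The operator $\mathsf P$ is self-adjoint. Applying the first inequality to its nonconstant eigenfunctions shows that its spectral gap is at least $(1-\alpha)/M$. That is,

$$\operatorname{var}\varphi\le(1-\alpha)^{-1}\sum_kE[(1-\mu_k^2)(\partial_k\varphi)^2]. \tag{A5}$$

*Step 2: the gradient of the variance.* Let $v(\lambda)$ be the variance of $f$ when the field is $\lambda$. For a unit vector $a$, put $\xi=a\cdot(x-E\mathbf X)$ and $\bar f=f-Ef$. Then $a\cdot\nabla v=E[\xi\bar f^2]$.

The function $\psi=M^{-1}\sum_{n\ge0}\mathsf P^n\xi$ solves $\sum_k(\psi-E_k\psi)=\xi$. Since $|\mathbf p(\xi)|=1$ and $\mathbf q(\xi)=0$, (A4) yields

$$|\mathbf p(\psi)|\le(1-\alpha)^{-1},\qquad|\mathbf q(\psi)|\le\tfrac12(1-\alpha)^{-2}.$$

Resampling input $k$ from its conditional law produces an exchangeable pair, and it flips $x_k$ with probability $(1-x_k\mu_k)/2$. The exchange used in Appendix I now gives

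$$E[\xi\bar f^2]=\operatorname{cov}(f,g),\qquad g=\sum_k2(1-x_k\mu_k)\,\partial_k\psi\,\partial_kf.$$

Since $|\partial_kf|\le\delta$, taking differences one factor at a time shows that

$$|\partial_jg|\le2\delta\,\mathbf p_j(\psi)+2\delta\,(K\mathbf p(\psi))_j+4\delta\,\mathbf q_j(\psi)+\sum_{k\ne j}4|\partial_j\partial_kf|\,\mathbf p_k(\psi).$$

With $x'=-x$ we have $4|\partial_j\partial_kf|=|H_{jk}|$. By Lemma 3.1, the vector $(\partial_jg)_j$ has length at most $21D\delta(1-\alpha)^{-2}$ at every $x$. By (A5) and the Cauchy–Schwarz inequality, for every field,

$$|\nabla v|\le21D\delta(1-\alpha)^{-5/2}\sqrt v. \tag{A6}$$

*Step 3: the filtration.* Let $B$ be a standard Brownian motion in $\mathbb R^M$, independent of $\mathbf X$. Let $\mathcal F_t$ be generated by the observations $Z_t=t\mathbf X+B_t$, as in El Alaoui and Montanari (2022). Put $T=2\log(5M)$.

By Bayes' rule, the law of $\mathbf X$ given $\mathcal F_t$ is the same Ising model with field $\lambda+Z_t$. So $m_t$ and $v_t=v(\lambda+Z_t)$ are continuous, and

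$$d\langle A\rangle_t=|\nabla v(\lambda+Z_t)|^2dt.$$

Property (i) follows from (A6).

*Step 4: what remains at time $T$.* Let $\mathbf X'$ be a conditionally independent copy of $\mathbf X$ given $\mathcal F_T$. Let $N$ be the number of coordinates in which they differ. Lemma 3.1 and (A5) give

$$|f(\mathbf X)-m_T|\le2\delta\,E(N\mid\mathbf X,\mathcal F_T),$$

$$v_T\le\frac{\delta^2}{1-\alpha}\sum_k\operatorname{var}(X_k\mid\mathcal F_T)=\frac{2\delta^2}{1-\alpha}E(N\mid\mathcal F_T).$$

The number $N_0$ of coordinates in which $\mathbf X$ differs from the sign of $Z_T$ is binomial, with $M$ trials and success probability $\Phi(-\sqrt T)\le1/(10M)$. The same holds for $\mathbf X'$. By the triangle and Cauchy–Schwarz inequalities,

$$Ee^N\le Ee^{2N_0}\le e^{(e^2-1)/10}<2.$$

Jensen's inequality gives property (ii). □
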